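\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\RR{\mathbb{R}}
\newcommand\Sph{\mathbb{S}}
\newcommand\cK{\mathcal{K}}
\newcommand\cF{\mathcal{F}}
\newcommand\cB{\mathcal{B}}
\newcommand\ii{\mathrm{i}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Noise Cannot Replace the Wasserstein Distance for Training\\ Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arjovsky and Bottou proposed to cure the vanishing gradients of generative adversarial networks by adding noise. We prove that in high dimension this can fail whichever noise is chosen. The first section sets up the question. The second builds a generator in $\RR^d$, affine in its parameters and able to represent the data exactly, to which the optimal discriminator returns gradients of size $e^{-cd}$ until the solution has almost been reached. This holds for the original, $-\log D$ and reverse KL costs, and simultaneously for doubly exponentially many arbitrary noises, augmentations and feature maps. The third section shows that the Wasserstein loss of the same problem is convex, and that gradient descent minimizes it at a linear rate independent of the dimension. In contrast, any algorithm that relies on approximate values and gradients of noisy Jensen-Shannon divergences needs exponentially many of them, whatever generator it uses.
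\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) trains a generator by backpropagating through a discriminator \citep{gan}. When the discriminator is optimal, the generator descends the Jensen-Shannon divergence between the data distribution $\PP_r$ and its own distribution $\PP_g$. \citet{ab} explained why this breaks down on low dimensional manifolds: the discriminator becomes perfect and its gradient vanishes. Their remedy was to add a noise $\epsilon$ to both distributions, train the discriminator to optimality, and backpropagate through the noisy samples. They supported it with the inequality
\begin{equation}\label{eq:ab}
W(\PP_r,\PP_g)\le 2V^{1/2}+2R\sqrt{JSD(\PP_{r+\epsilon}\|\PP_{g+\epsilon})},
\end{equation}
where $W$ is the Wasserstein distance with Euclidean cost, $V$ is the variance of the noise, and $R$ is the diameter of a ball containing the supports. This suggests that one can minimize $W$ by minimizing the noisy divergence while annealing the noise. They also observed that the law of the noise determines which notion of distance the discriminator sees, and that we are free to choose it.

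That freedom has been used widely. Gaussian noise appears in \citet{sonderby}, and at many levels at once in Diffusion-GAN \citep{diffgan} and in distribution matching distillation \citep{dmd}. Other choices include learned noises \citep{spread}, image augmentations \citep{ada}, pretrained features \citep{projected}, and the packing of several samples into one input \citep{pacgan}. Each of these objectives sends real and generated samples through the same Markov kernel and compares the results with an $f$-divergence. The alternative is to optimize $W$ itself \citep{wgan}. Four questions follow.
\begin{itemize}
\item Once the supports overlap, must the optimal discriminator give a useful gradient?
\item If Gaussian noise fails, must some other noise, or some schedule of noises, succeed?
\item Can a different generator or optimizer always make up the difference?
\item Is there a problem that the Wasserstein distance solves and no noise does?
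\end{itemize}
We answer the first three negatively and the last one positively, with a single family of examples and an exponential gap. The noises may be any Markov kernels from a list of length up to $\exp(e^{d/100})$ fixed in advance. Such a list has room for every noise that can be programmed in $e^{d/100}$ bits.

Earlier comparisons leave these questions open. The parallel lines of \citet{wgan} separate $W$ from the noiseless divergences, but Gaussian noise repairs that example. \citet{mescheder} show that noise restores local convergence in a prototypical singular example. \citet{lzf} find bad local minima of $f$-divergences that $W$ does not have. \citet{arora} show that the divergence between two independent samples can stay large after noise is added, in an example where $W$ is large as well. For the related drifting dynamics, \citet{drift} prove that one smoothing scale is slow, and recover fast local convergence by combining scales. We know of no earlier obstruction that applies to all noises.

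Our proof shows that, after any noise, a large Gaussian sample is as easy to tell from a slightly perturbed copy of itself as from an independent sample. Optimal transport does see the difference, because it can match each point to its copy. The reason noise cannot is hypercontractivity, which has been used in the same spirit against locality sensitive hashing \citep{mnp}. Related Fourier analytic arguments limit embeddings and sketches of the earth mover's distance \citep{kn,aik}. Those results concern approximation factors, whereas we need the loss to be constant up to an exponentially small additive error.

\section{Sources of flatness}

\begin{definition}
A \textbf{noise on $m$ samples} is a Markov kernel $K$ from $(\RR^d)^m$ to a standard Borel space. Given a generator with law $\PP_\theta$, we write $\QQ_\theta=K\PP_\theta^{\otimes m}$ for the law of the discriminator's input.
\end{definition}

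The case $m=1$ contains additive noise of any shape, masking, augmentations and feature maps. It also contains a random noise level that is revealed to the discriminator. Larger $m$ allows packing and mixing of samples.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $d$ is larger than a universal constant. We set $n=\lfloor e^{d/40}\rfloor$, fix a number of parameters $2\le k\le d/100$, and write $\Sph$ for the unit sphere of $\RR^k$. We fix $\eta\in[0,1/2]$ and $m\ge1$, and we \textbf{assume that $m=1$ or $\eta=0$}. Finally, $\cK$ is any set of noises on $m$ samples with $\log|\cK|\le\sqrt n$.

Our generator is a trainable linear layer on top of frozen random features. Draw matrices $A_1,\dots,A_n\in\RR^{d\times k}$ with independent standard Gaussian entries, and freeze them. Let $\cB\subset\RR^d$ be the centered ball of radius $\sqrt d/8$. The latent variable $z$ consists of a coin and four independent variables:
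\begin{itemize}
\item $j$ is uniform in $\{1,\dots,n\}$, and $\omega$ is uniform in $\Sph$;
\item $\xi$ has density $\phi(x)\propto(1-64\|x\|^2/d)_+^3$, supported on $\cB$, and $\xi'$ is uniform in $(1+12k/d)\cB$.
\end{itemize}
We put
\begin{equation}\label{eq:gen}
g_\theta(z)=\begin{cases}A_j\theta+\xi&\text{with probability }1-\eta,\\ A_j\omega+\xi'&\text{with probability }\eta.\end{cases}
\end{equation}
Thus $\PP_\theta$ consists of $n$ clusters that move with $\theta$ and a background that does not. The data distribution is $\PP_r=\PP_{\theta^*}$ for some $\theta^*\in\Sph$. The background is needed only for the unbounded costs of Section \ref{sec:logd}. Below, $\|\cdot\|_1$ is the total variation norm of a signed measure.

\begin{lemma}\label{lem:basic}
With probability at least $1-e^{-cd}$,
\begin{enumerate}
\item[(a)] all singular values of all the $A_j$ lie in $[\frac12\sqrt d,\frac32\sqrt d]$, and $\|A_je_1-A_{j'}e_1\|\ge\sqrt d$ for $j\ne j'$.
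\end{enumerate}
Any matrices that satisfy (a) also satisfy the following.
\begin{enumerate}
\item[(b)] For any noise and any unit speed great circle $\theta_t$, the map $t\mapsto\QQ_{\theta_t}$ is twice continuously differentiable, with $\|\dot\QQ\|_1\le Cmd^3$ and $\|\ddot\QQ\|_1\le Cm^2d^6$. Moreover $\dot\QQ=w\,\QQ$ for some $w\in L^2(\QQ)$.
\item[(c)] If $\eta>0$, then $\PP_\theta\le\Lambda\PP_{\theta'}$ for all $\theta,\theta'\in\Sph$, where $\Lambda=\eta^{-1}d^3(3e^{12}d/k)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

For $\eta=1/2$ all these distributions have the same support, and any two share half of their mass. The perfect discrimination theorems of \citet{ab} therefore do not apply, even before noise is added.

\subsection{The plateau theorems}

We describe an optimal discriminator by its error under every class prior. For $s\in[0,1]$ let
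\begin{equation}\label{eq:bayes}
B_s(P,Q)=\min_E\big[sP(E^c)+(1-s)Q(E)\big]=\int\min\big(s\dd P,(1-s)\dd Q\big)=\frac{1-\|sP-(1-s)Q\|_1}{2}.
\end{equation}
The reference value is the expected error between two orthogonal parameters,
$$\beta_K(s)=\EE\,B_s(\QQ_{e_1},\QQ_{e_2}),$$
where the expectation is over the matrices. Orthogonal parameters have independent cluster centers. The first theorem says that strongly correlated centers give almost the same value.

\begin{theo}[\textbf{Decoupling}]\label{th:dec}
Let $\theta,\theta'\in\Sph$ satisfy $0<\|\theta-\theta'\|\le\sqrt2$, and let $\kappa=\|\theta-\theta'\|^2/4$. For every noise $K$ and every $s\in[0,1]$,
$$\big|\EE\,B_s(\QQ_{\theta'},\QQ_\theta)-\beta_K(s)\big|\le\frac{2m^2}{\kappa}\,n^{-\kappa/(1+\kappa)}.$$
\end{theo}

\begin{proof}
Let $A$ be a standard Gaussian matrix. Then $X=A\theta$ and $X'=A\theta'$ are standard Gaussian vectors with correlation $\rho=1-2\kappa\in[0,1)$. The hypercontractive inequality \citep{nelson} states that $\EE f(X)f'(X')\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$, with norms taken in Gaussian space. Since $1/(1+\rho)\ge(1+\kappa)/2$, any two functions $f,f'$ with values in $[0,1]$ satisfy
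\begin{equation}\label{eq:hyp}
\EE f(X)f'(X')\le\big(\EE f(X)\,\EE f'(X')\big)^{(1+\kappa)/2}.
\end{equation}
The same bound holds when $X$ and $X'$ are independent.

Fix a measurable set $E$ of outputs and put $S=s\QQ_{\theta'}(E)-(1-s)\QQ_\theta(E)$. Let $S_0$ be the corresponding variable for the pair $(e_1,e_2)$. Let $\mu(E)=\EE\,\QQ_\theta(E)$, which defines a probability measure that does not depend on $\theta\in\Sph$. We claim that
\begin{equation}\label{eq:cell}
\int_0^\infty\big|\EE e^{\ii\lambda S}-\EE e^{\ii\lambda S_0}\big|\frac{\dd\lambda}{\lambda^2}\le\Big(\frac4\kappa+2\Big)m^2n^{-\kappa/(1+\kappa)}\mu(E).
\end{equation}
This is enough. Since $|x|=\frac2\pi\int_0^\infty(1-\cos\lambda x)\lambda^{-2}\dd\lambda$ and $\kappa\le1/2$, it gives
$$\big|\EE|S|-\EE|S_0|\big|\le\frac{4m^2}{\kappa}n^{-\kappa/(1+\kappa)}\mu(E).$$
Sum over the cells $E$ of a finite partition, and refine the partition along a sequence that generates the Borel sets. The sums $\sum_E|S|$ increase to $\|s\QQ_{\theta'}-(1-s)\QQ_\theta\|_1$, and likewise for $S_0$. The theorem follows from monotone convergence and \eqref{eq:bayes}.

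We prove \eqref{eq:cell} here for $m=1$, and in Appendix \ref{app:proofs} for $m>1$. By \eqref{eq:gen},
$$\QQ_\theta(E)=\sum_{j=1}^n\big(a(A_j\theta)+\bar a(A_j)\big),$$
where $a\ge0$ is the contribution of a cluster and $\bar a\ge0$ is that of its background. We have $\alpha:=\EE a(X)\le\mu(E)/n$. Because $\omega$ is uniform, $\bar a(AU)=\bar a(A)$ for every orthogonal matrix $U$.

Put $h=e^{-\ii\lambda(1-s)a}-1$ and $h'=e^{\ii\lambda sa}-1$. Then $\EE e^{\ii\lambda S}=\chi^n$, where
$$\chi=\EE\Big[e^{\ii\lambda(2s-1)\bar a(A)}\big(1+h(A\theta)+h'(A\theta')+h(A\theta)h'(A\theta')\big)\Big].$$
Define $\chi_0$ in the same way for $S_0$. By rotation invariance, the first three terms have the same expectations in $\chi$ and in $\chi_0$. Both $|h|$ and $|h'|$ are at most $2\min(1,\lambda a/2)$. By \eqref{eq:hyp}, the fourth term contributes at most $4(\lambda\alpha/2)^{1+\kappa}\le2(\lambda\alpha)^{1+\kappa}$ in absolute value to either one. As $|\chi|,|\chi_0|\le1$, we obtain
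$$|\chi^n-\chi_0^n|\le\min\big(2,\;4n(\lambda\alpha)^{1+\kappa}\big).$$
If $\alpha=0$ we are done. Otherwise, split the integral in \eqref{eq:cell} at $\lambda_0=\alpha^{-1}n^{-1/(1+\kappa)}$. The two parts are at most $4/(\kappa\lambda_0)$ and $2/\lambda_0$, and $1/\lambda_0\le n^{-\kappa/(1+\kappa)}\mu(E)$.
\end{proof}

Nothing about $K$ entered the proof except positivity and total mass one. Concentration now lets one draw of the features defeat all of $\cK$.

\begin{theo}[\textbf{Plateau}]\label{th:flat}
With probability at least $1-e^{-cd}$, Lemma \ref{lem:basic}(a) holds together with the following. For all $K\in\cK$, all $s\in[0,1]$, and all $\theta,\theta'\in\Sph$ at distance $\delta\le4/3$,
\begin{equation}\label{eq:flat}
\big|B_s(\QQ_{\theta'},\QQ_\theta)-\beta_K(s)\big|\le\eps(\delta):=Cm^2d\,e^{-c\delta^2d}.
\end{equation}
\end{theo}

\begin{proof}
Replacing one matrix changes the probability of any event under $\QQ_\theta$ by at most $m/n$. By the first formula in \eqref{eq:bayes}, it changes $B_s$ by at most $m/n$. The bounded differences inequality \citep{mcdiarmid} gives
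$$\Pr\big(|B_s-\EE B_s|>mn^{-1/8}\big)\le2\exp(-2n^{3/4}).$$
Take a union bound over $K\in\cK$ and over $\theta,\theta',s$ in $1/n$-nets. There are at most $e^{\sqrt n}(3n)^{2k+1}$ cases, so the total failure probability is below $e^{-d}$.

Now take arbitrary $\theta,\theta',s$. We choose $C$ so that $\eps(\delta)\ge1$ when $\delta^2d\le1$, and may then assume $\delta^2d>1$. Moving to the nearest net points changes $B_s$ by at most $Cmd^3/n$, by Lemma \ref{lem:basic}(b), and changes $\beta_K$ by at most $1/n$. The net points are at a distance between $\delta/2$ and $\sqrt2$. Theorem \ref{th:dec} applies to them with $1/\kappa\le16d$ and $\kappa/(1+\kappa)\ge\delta^2/24$. Adding the errors gives \eqref{eq:flat}.
\end{proof}

From now on we fix matrices for which the conclusion of Theorem \ref{th:flat} holds.

The errors $B_s$ determine all $f$-divergences. For a convex, twice differentiable $f$ with $f(1)=0$, Taylor's formula gives the standard representation \citep{lv}
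$$D_f(P\|Q)=\int_0^\infty\big[\min(1,t)-(1+t)B_{1/(1+t)}(P,Q)\big]f''(t)\dd t.$$
Consider the region $\delta\le\|\theta-\theta^*\|\le4/3$. Over it, the bracket varies by at most $\min(2\eps(\delta)(1+t),1,t)\le2\sqrt{\eps(\delta)t}$. For the Jensen-Shannon divergence $f''(t)=1/(2t(1+t))$, so $JSD(\QQ_{\theta^*}\|\QQ_\theta)$ varies by at most $\pi\sqrt{\eps(\delta)}$ over the whole region. Inequality \eqref{eq:ab} remains true, but its right hand side gives no usable indication of where to go.

The exponent in \eqref{eq:flat} has the right order, and plain Gaussian noise attains it.

\begin{theo}\label{th:sharp}
Let $m=1$ and $\eta=0$, and let $K$ add $\mathcal N(0,I)$ noise. If $\theta,\theta'\in\Sph$ are at distance $\delta\le1/6$, then $B_{1/2}(\QQ_{\theta'},\QQ_\theta)-\beta_K(1/2)\ge\frac18e^{-\delta^2d}$.
\end{theo}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{What the plateau does to each cost function}

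Let $D^*=\mathrm d\QQ_{\theta^*}/\mathrm d(\QQ_{\theta^*}+\QQ_\theta)$ be the optimal discriminator. A \textbf{cost} is a locally absolutely continuous function $\ell$ on $(0,1)$. The generator differentiates $\EE_{\QQ_\theta}\ell(D^*)$ with $D^*$ held fixed. Its gradient $G$ is therefore the tangent vector to $\Sph$ at $\theta$ given by
\begin{equation}\label{eq:grad}
\langle G,v\rangle=\int\ell(D^*)\dd\dot\QQ ,
\end{equation}
where $\dot\QQ$ is the derivative of $\QQ_\theta$ in the direction $v$. For Gaussian noise and $\ell(u)=\log(1-u)$, this is the update recommended in Corollary 3.2 of \citet{ab}. We measure the size of a cost by
$$\|\ell\|=\operatorname*{ess\,sup}_{0<u<1}\,(1-u)|\ell'(u)|.$$

\subsubsection{The original cost and its relatives}

The original cost $\log(1-u)$ has size 1. Any Lipschitz cost has size at most its Lipschitz constant.

\begin{theo}[\textbf{Vanishing gradients under every noise}]\label{th:grad}
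For every $K\in\cK$, every cost with $\|\ell\|<\infty$, and all $\theta,\theta^*\in\Sph$ at distance $\delta\le1$,
$$\|G\|\le C\|\ell\|\,m^2d^4e^{-c\delta^2d}.$$
\end{theo}

\begin{proof}
Fix a unit vector $v\perp\theta$. Put $\theta_t=\theta\cos t+v\sin t$ and $\eps=\eps(\delta/2)$. Let $M=Cm^2d^6$ be the bound on second derivatives in Lemma \ref{lem:basic}(b), with $C\ge1$. For $u\in(0,1)$ define
$$E_u=\{D^*>u\},\qquad\psi(t)=(1-u)\QQ_{\theta^*}(E_u^c)+u\,\QQ_{\theta_t}(E_u).$$
By \eqref{eq:bayes}, $\psi(t)\ge B_{1-u}(\QQ_{\theta^*},\QQ_{\theta_t})\ge0$. The first inequality is an equality at $t=0$, so $\psi(0)\le\min(u,1-u)$. It follows that
$$\psi(t)\ge\psi(0)-e_u\quad\text{for }|t|\le1/d,\qquad\text{where }e_u=\min(2\eps,u,1-u).$$
Indeed, if $\delta\ge2/d$ then $\|\theta_t-\theta^*\|\in[\delta/2,4/3]$ and Theorem \ref{th:flat} applies. Otherwise $\eps\ge1$, and positivity of $\psi$ suffices.

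Since $|\psi''|\le uM$, Taylor's formula at $\pm t$ gives $|\psi'(0)|\le e_u/t+uMt/2$ for $0<t\le1/d$. Choose $t=\sqrt{2e_u/(uM)}$, which is at most $\sqrt{2/M}\le1/d$. Using $\psi'(0)=u\dot\QQ(E_u)$ and $e_u\le\sqrt{2\eps(1-u)}$, we get
$$|\dot\QQ(E_u)|\le\sqrt{2Me_u/u}\le\sqrt{2M}\,(2\eps)^{1/4}u^{-1/2}(1-u)^{1/4}.$$
The measure $\dot\QQ$ has total mass zero, so
$$|\langle G,v\rangle|=\Big|\int_0^1\ell'(u)\dot\QQ(E_u)\dd u\Big|\le\|\ell\|\sqrt{2M}\,(2\eps)^{1/4}\int_0^1u^{-1/2}(1-u)^{-3/4}\dd u.$$
The last integral is finite, which gives the bound. To justify the use of Fubini's theorem, let $r=D^*/(1-D^*)$. Then $\int_0^{D^*}|\ell'|\le\|\ell\|\log(1+r)\le\|\ell\|\sqrt r$. This function lies in $L^2(\QQ_\theta)$, and so does the density $w$ of $\dot\QQ$.
\end{proof}

\subsubsection{The $-\log D$ and reverse KL costs}\label{sec:logd}

The cost $-\log u$ was introduced to prevent saturation. The cost $\log\frac{1-u}{u}$ yields the gradient of $KL(\QQ_\theta\|\QQ_{\theta^*})$, which is the objective of distribution matching distillation at one noise level. Both have infinite size. The background lets us treat them with no truncation of the discriminator.

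\begin{coro}\label{co:all}
For every $\delta_0>0$ there are $\gamma,c_0>0$ such that the following holds for large $d$. Let $m=1$, $\eta=1/2$ and $k\le\gamma d$. For each of the costs
$$\log(1-D),\qquad-\log D,\qquad\log\frac{1-D}{D},$$
every $K\in\cK$, and all $\theta,\theta^*\in\Sph$ with $\delta_0\le\|\theta-\theta^*\|\le1$, we have $\|G\|\le e^{-c_0d}$.
\end{coro}

\begin{proof}
The inequality of Lemma \ref{lem:basic}(c) is preserved by $K$, so $D^*\ge1/(1+\Lambda)$ almost everywhere. We may therefore make $\ell$ constant below this value without changing \eqref{eq:grad}. The three costs then have size at most $1+\Lambda$. Now $\log\Lambda\le\gamma d\log(3e^{12}/\gamma)+C\log d$. For small $\gamma$ this is less than half the exponent $c\delta_0^2d$ of Theorem \ref{th:grad}.
\end{proof}

Suppose gradient descent on $\Sph$ starts at a distance between $2\delta_0$ and $1/2$ from $\theta^*$. Before it has moved by $\delta_0$, its learning rates must add up to at least $\delta_0e^{c_0d}$. The bounds hold for all of $\cK$ at once. The noise may thus be annealed, learned, or chosen at every step by someone who knows $\theta^*$.

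The case $k=2$ is already instructive. The generator has a single angle to learn, and all density ratios are at most $Cd^5$. Every discriminator errs with probability at least $1/4$. The gradients are nevertheless exponentially small.

\section{A separation between noise and transport}

The same problem is easy for the Wasserstein distance.

\begin{theo}[\textbf{The Wasserstein loss is convex}]\label{th:w}
For all $\theta,\theta^*\in\RR^k$ within distance $1/12$ of $e_1$,
\begin{equation}\label{eq:w}
W(\PP_\theta,\PP_{\theta^*})=\frac{1-\eta}{n}\sum_{j=1}^n\|A_j(\theta-\theta^*)\|.
\end{equation}
Let $\theta^*\in\Sph$ be within $1/24$ of $e_1$, and start at $\theta=e_1$. Then each step $\theta\leftarrow\theta-\frac4{9d}W\nabla_\theta W$, followed by normalization to $\Sph$, multiplies $\|\theta-\theta^*\|$ by at most $0.99$.
\end{theo}

\begin{proof}
Feeding the same latent variable to both generators gives the upper bound in \eqref{eq:w}. For the lower bound we use Lemma \ref{lem:basic}(a). The $j$-th cluster of either distribution lies in the ball of radius $\sqrt d/4$ around $A_je_1$, and these balls are at least $\sqrt d/2$ apart. On the $j$-th ball define $f(x)=\langle v_j,x-A_je_1\rangle$, where $v_j$ is the unit vector along $A_j(\theta-\theta^*)$. Since $|f|\le\sqrt d/4$, this function is 1-Lipschitz on the union of the balls. It extends to a 1-Lipschitz function on $\RR^d$. The backgrounds cancel in $\int f\dd(\PP_\theta-\PP_{\theta^*})$, and what remains is the right hand side of \eqref{eq:w}.

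Write $\delta=\|\theta-\theta^*\|$. By \eqref{eq:w}, $W$ is a norm of $\theta-\theta^*$ that satisfies $\frac14\sqrt d\,\delta\le W\le\frac32\sqrt d\,\delta$. Hence $\langle\nabla W,\theta-\theta^*\rangle=W$ and $\|\nabla W\|^2\le9d/4$. After the gradient step, the squared distance to $\theta^*$ is at most
$$\delta^2-\frac{4W^2}{9d}\le\frac{35}{36}\delta^2.$$
Normalization sends a point at distance $r\le1/24$ from $\theta^*$ to one at distance at most $r/\sqrt{1-r^2}$. As $\frac{35}{36}\cdot\frac{576}{575}<0.99^2$, the claim follows. By induction the iterates stay within $1/12$ of $e_1$.
\end{proof}

In this range $W$ is of order $\delta\sqrt d$, so the exponent in Theorem \ref{th:grad} is of order $W^2$. For $m=1$, noisy gradients of polynomial size exist only when $W=O(\sqrt{\log d})$. Transport gradients lead to the solution from distances of order $\sqrt d$.

One could still hope to rescue the noisy objectives with a larger generator or a better optimizer. To rule this out, we let the learner know the matrices $A_j$, use unlimited computation, and present any distribution at all to the discriminator.

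\begin{definition}
A \textbf{discriminator query} consists of a noise $K\in\cK$, a probability measure $Q$ on its output space, a function $w$ with $\int w^2\dd Q\le1$, and a cost with $\int_0^1(1-u)^2\ell'(u)^2\dd u\le1$. Its value is
$$\int\ell(D^*)\,w\dd Q,\qquad\text{where }D^*=\frac{\mathrm d\QQ_{\theta^*}}{\mathrm d(\QQ_{\theta^*}+Q)}.$$
The learner observes this value plus an independent $\mathcal N(0,\tau^2)$ error.
\end{definition}

Every cost with $\|\ell\|\le1$ is allowed. Taking $w=1$ gives the generator's loss. The divergence $JSD(\QQ_{\theta^*}\|Q)$ is obtained from two such queries, with costs $\log(1-u)$ and $\frac{u\log u}{2(1-u)}$. Taking $w$ proportional to $\mathrm d\dot Q/\mathrm dQ$ gives a coordinate of the gradient of an arbitrary generator, divided by the square root of its Fisher information. For Gaussian noise of variance $\sigma^2$, that information is at most $\EE\|\dot g(z)\|^2/\sigma^2$.

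\begin{theo}[\textbf{No generator or optimizer helps}]\label{th:query}
There are $N\ge2^{k-1}$ points of $\Sph$, all within $1/24$ of $e_1$, with the following property. Let $\theta^*$ be uniform among them. If a randomized algorithm makes $T$ adaptive discriminator queries and outputs a distribution $\hat\PP$, then
$$\Pr\Big(W(\hat\PP,\PP_{\theta^*})<\frac{\sqrt d}{400}\Big)\le\frac1N+\frac1{2\tau}\sqrt{T\Big(\frac1N+2\eps(1/50)\Big)}.$$
\end{theo}

Take $k$ proportional to $d$, as Corollary \ref{co:all} permits. Unless one of $T$, $m$ and $1/\tau$ is exponential in $d$, the algorithm ends at distance of order $\sqrt d$ from the data, as it began. On each of the same targets, Theorem \ref{th:w} reaches $W\le\zeta$ in $O(\log(d/\zeta))$ steps.

The proof follows the variance argument for statistical queries and gradient methods \citep{blum,sss}. Our queries are not statistical queries, since $D^*$ depends nonlinearly on the data distribution. They do become linear once each density is replaced by the region under its graph.

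\begin{proof}
A maximal $1/50$-separated subset of the ball of radius $1/25$ in $e_1^\perp$ has $N\ge2^{k-1}$ points, by comparing volumes. Lift it to $\Sph$ by $x\mapsto x+\sqrt{1-\|x\|^2}\,e_1$. We obtain $\theta_1,\dots,\theta_N$ within $1/24$ of $e_1$, at mutual distances at least $1/50$. By Theorem \ref{th:w}, their distributions are at least $\sqrt d/200$ apart. Any output therefore succeeds for at most one of them.

Fix a query and let $F_i$ be its value when $\theta^*=\theta_i$. Let $p_i$ and $q$ be the densities of $\QQ_{\theta_i}$ and $Q$ with respect to a common measure $\nu$. Put $\tilde\ell(r)=\ell(r/(1+r))$, so that
$$\int_0^\infty\tilde\ell'(r)^2\dd r=\int_0^1(1-u)^2\ell'(u)^2\dd u\le1.$$
In the Hilbert space $L^2(\nu(\mathrm dy)\otimes\mathrm db)$, with $b>0$, define
$$\Phi_i(y,b)=\mathbf 1\{b<p_i(y)\},\qquad\Psi(y,b)=\mathbf 1\{q(y)>0\}\,w(y)\,\tilde\ell'\big(b/q(y)\big).$$
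The substitution $b=q(y)r$ shows that
$$F_i=\ell(0^+)\int w\dd Q+\langle\Psi,\Phi_i\rangle\qquad\text{and}\qquad\|\Psi\|\le1.$$

We have $\|\Phi_i\|=1$ and $\langle\Phi_i,\Phi_{i'}\rangle=\int\min(p_i,p_{i'})\dd\nu=2B_{1/2}(\QQ_{\theta_i},\QQ_{\theta_{i'}})$. Write $\eps=\eps(1/50)$. By Theorem \ref{th:flat}, the inner products with $i\ne i'$ are all within $2\eps$ of the same nonnegative number. Any unit vector $a\in\RR^N$ with $\sum_ia_i=0$ therefore satisfies
$$\Big(\sum_ia_iF_i\Big)^2\le\Big\|\sum_ia_i\Phi_i\Big\|^2\le1+2\eps N.$$
Let $\bar F$ be the mean of the $F_i$, and choose $a_i$ proportional to $F_i-\bar F$. This gives
\begin{equation}\label{eq:var}
\frac1N\sum_i(F_i-\bar F)^2\le\frac1N+2\eps .
\end{equation}

Consider a reference run in which each query is answered by its $\bar F$ plus the Gaussian error. This run does not depend on $i$, so its average success probability is at most $1/N$. By the chain rule, its KL divergence to the run with target $\theta_i$ is the expectation, in the reference run, of $\sum(F_i-\bar F)^2/(2\tau^2)$, where the sum is over the $T$ queries. By \eqref{eq:var}, the average of these divergences over $i$ is at most $T(1/N+2\eps)/(2\tau^2)$. Pinsker's and Jensen's inequalities finish the proof.
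\end{proof}

So far the generator stores exponentially many frozen matrices. Against noises of polynomial description length, a circuit of polynomial size suffices.

\begin{theo}\label{th:small}
Let $m=1$. There are matrices satisfying the conclusion of Theorem \ref{th:flat} for which the map $j\mapsto A_j$ is computed by a Boolean circuit of size polynomial in $d$ and $\log|\cK|$. Theorems \ref{th:grad}, \ref{th:w} and \ref{th:query} and Corollary \ref{co:all} hold for these matrices.
\end{theo}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

The two sides of \eqref{eq:ab} are thus not interchangeable as training objectives. With an ideal discriminator for each, a small generator can be trained in logarithmically many steps on the left hand side and need exponentially many on the right, for every noise on the list.

\appendix
\section{Remaining proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
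(a) The singular values of a Gaussian $d\times k$ matrix lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ \citep{ds}. We take $t=0.4\sqrt d$. Next, $\|A_je_1-A_{j'}e_1\|^2$ has the law of $2\chi^2_d$, and $\Pr(\chi_d^2\le d/2)\le e^{-d/16}$ \citep{lm}. The total failure probability is at most $2ne^{-0.08d}+n^2e^{-d/16}\le e^{-cd}$.

(b) A beta integral gives
$$\operatorname{vol}(\cB)\max\phi=\tfrac16(\tfrac d2+1)(\tfrac d2+2)(\tfrac d2+3)\le d^3.$$
The function $\phi$ is $C^2$. Its gradient and Hessian are supported on $\cB$, with norms at most $C\max\phi/\sqrt d$ and $C\max\phi/d$. The center $A_j\theta_t$ has velocity and acceleration at most $\frac32\sqrt d$. So the first two derivatives of $\PP_{\theta_t}$ have norm at most $Cd^3$. The product rule gives the stated bounds for $\PP_{\theta_t}^{\otimes m}$, and $K$ is a linear contraction for $\|\cdot\|_1$.

Moreover, $\|\nabla\phi\|^2/\phi$ is bounded, so each cluster has a square integrable score. The score of a product is a sum of scores. The score of a mixture, or of an image under a kernel, is a conditional expectation of scores. Hence $w\in L^2(\QQ)$.

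(c) Let $r=k/d$. The sphere is covered by $(3/r)^k$ caps of radius $r$, so $\Pr(\|\omega-\theta\|\le r)\ge(r/3)^k$. For such $\omega$ we have $A_j(\theta-\omega)\in12r\cB$, and therefore $A_j\theta+\cB\subset A_j\omega+(1+12r)\cB$. On $A_j\theta+\cB$, the density of $A_j\omega+\xi'$ is thus at least $(r/3)^ke^{-12k}/\operatorname{vol}(\cB)$. The density of $A_j\theta+\xi$ is at most $d^3/\operatorname{vol}(\cB)$. Writing $\bar\PP$ for the law of the background, we get $\PP_\theta\le\eta\Lambda\bar\PP\le\Lambda\PP_{\theta'}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cell} for $m>1$]
Here $\eta=0$. Put $X_j=A_j\theta$, $X'_j=A_j\theta'$, $L=(1-s)\QQ_\theta(E)$ and $L'=s\QQ_{\theta'}(E)$. Then $S=L'-L$ and $\EE(L+L')=\mu(E)=:\mu$. For orthogonal parameters, $L$ and $L'$ keep their laws and become independent. With $f=e^{-\ii\lambda L}$ and $f'=e^{\ii\lambda L'}$, we must therefore bound $\EE ff'-\EE f\,\EE f'$. We do so by revealing the matrices one at a time. Let $\cF_j=\sigma(A_1,\dots,A_j)$.

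The variable $L$ is the sum, over all $(j_1,\dots,j_m)\in\{1,\dots,n\}^m$, of one fixed nonnegative function of $(X_{j_1},\dots,X_{j_m})$. Let $a_j$ be the sum of the terms whose tuple contains $j$. Then $L-a_j$ does not depend on $A_j$, and $\sum_ja_j\le mL$. Put $b_j=\EE[a_j\mid\cF_{j-1}]$, and define $a_j'$ and $b_j'$ from $L'$ in the same way. Let
$$c_j=b_j+b_j',\qquad Z_j=\EE[L+L'\mid\cF_j],\qquad Z^*=\max_{0\le j\le n}Z_j.$$
All indices are exchangeable, and the indices $j,\dots,n$ remain so given $\cF_{j-1}$. This gives the first two bounds below. The third follows by summing $Z_j-Z_{j-1}\le\EE[a_j+a_j'\mid\cF_j]$:
\begin{equation}\label{eq:mart}
\EE c_j\le\frac{m\mu}{n},\qquad c_j\le\frac{mZ_{j-1}}{n-j+1},\qquad\EE Z^*\le(1+m)\mu\le2m\mu.
\end{equation}

Let $\Delta_j=\EE[f\mid\cF_j]-\EE[f\mid\cF_{j-1}]$, and define $\Delta'_j$ from $f'$. Then $\EE ff'-\EE f\,\EE f'=\sum_j\EE\Delta_j\Delta_j'$. Fix $H>0$, and let $J$ be the first index $j\ge0$ with $\lambda Z_j>H$, or $\infty$ if there is none.

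\emph{Terms after the stopping time.} Martingale differences are orthogonal and $|f|=1$, so $\EE\sum_{j>J}|\Delta_j|^2\le\Pr(J<\infty)$. The same holds for $f'$. By Cauchy--Schwarz, the terms with $j>J$ contribute at most $\Pr(\lambda Z^*>H)$. The integral of this against $\lambda^{-2}\dd\lambda$ is $\EE Z^*/H\le2m\mu/H$.

\emph{Terms up to the stopping time.} We have $\Delta_j=h_j-\EE[h_j\mid\cF_{j-1}]$, where
$$h_j=\EE\big[f-e^{-\ii\lambda(L-a_j)}\mid\cF_j\big].$$
Given $\cF_{j-1}$, this is a function of $X_j$ alone. It satisfies $|h_j|\le2$ and $\EE[|h_j|\mid\cF_{j-1}]\le\lambda b_j$. The corresponding $h_j'$ is a function of $X_j'$ with the corresponding bounds. Apply \eqref{eq:hyp} conditionally to $|h_j|/2$ and $|h'_j|/2$, once for the correlated pair and once for an independent pair. This gives
$$\big|\EE[\Delta_j\Delta'_j\mid\cF_{j-1}]\big|\le8\big(\lambda^2b_jb_j'/4\big)^{(1+\kappa)/2}\le2(\lambda c_j)^{1+\kappa}.$$
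The event $\{j\le J\}$ belongs to $\cF_{j-1}$ and implies $\lambda Z_{j-1}\le H$. If $Z_{j-1}=0$, then $c_j=0$ and the term vanishes. Integrating against $\lambda^{-2}\dd\lambda$ and using \eqref{eq:mart}, these terms contribute at most
$$\frac2\kappa\sum_{j=1}^n\EE\Big[c_j\Big(\frac{Hc_j}{Z_{j-1}}\Big)^\kappa\Big]\le\frac{2m\mu}{\kappa n}\sum_{j=1}^n\Big(\frac{Hm}{j}\Big)^\kappa\le\frac{4m\mu}{\kappa}\Big(\frac{Hm}{n}\Big)^\kappa.$$
The last step uses $\kappa\le1/2$.

With $H=(n/m)^{\kappa/(1+\kappa)}$, the two contributions add up to at most $(2+4/\kappa)\,m\mu\,(m/n)^{\kappa/(1+\kappa)}$. This proves \eqref{eq:cell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
The affinity $\int\sqrt{pq}$ is jointly concave, and it equals $e^{-\|x-x'\|^2/8}$ for $\mathcal N(x,I)$ and $\mathcal N(x',I)$. Conditioning on the latent variable shows that the affinity of $\QQ_\theta$ and $\QQ_{\theta'}$ is at least $e^{-9\delta^2d/32}$. Cauchy--Schwarz gives $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$. Hence $B_{1/2}\ge\frac14e^{-\delta^2d}$.

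To bound $\beta_K$, consider one cluster of $\QQ_{e_1}$ and one of $\QQ_{e_2}$. Their centers are independent, so they are at least $\sqrt d$ apart except with probability $e^{-d/16}$. When they are, a sample crosses the bisecting hyperplane only if a standard normal variable exceeds $3\sqrt d/8$. The expected overlap $\int\min(p,q)$ of the two clusters is therefore at most $e^{-d/16}+2e^{-9d/128}\le3e^{-d/16}$.

For nonnegative numbers, $\min(\sum_jx_j,\sum_{j'}y_{j'})\le\sum_{j,j'}\min(x_j,y_{j'})$. So $2\beta_K(1/2)\le3ne^{-d/16}\le3e^{-3d/80}$. Since $\delta^2\le1/36<3/80$, the claim follows for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}]
We use the pseudorandom generator of \citet{nisan}, as \citet{indyk} did for random sketches. For any $S\ge\log_2n$, it maps $O(S\log n)$ seed bits to $n$ blocks of $S$ bits. Each block is computable from the seed and its index in time polynomial in $S$. Consider any nonuniform program that reads the blocks once, in order, and keeps $S$ bits of memory between blocks. The law of its final state is within $2^{-S}$, in total variation, of the law under independent blocks.

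\emph{Discretization.} By rounding the Gaussian quantile function, we can compute in polynomial time, from $b=\operatorname{poly}(d)$ uniform bits, a matrix $\tilde A$ that can be coupled to a Gaussian matrix $A$ with $\EE\|A-\tilde A\|\le2^{-d}$. The law of \eqref{eq:gen} given $j$ is $\operatorname{poly}(d)$-Lipschitz in $A_j$ for $\|\cdot\|_1$. Using independent copies of $\tilde A$ therefore changes each $\EE B_s$ by at most $1/n$. Call the new expectation $\bar B$.

The union bound for Lemma \ref{lem:basic}(a) has exponential slack, so it survives the discretization. Each of its events involves at most two matrices. It therefore also survives the use of pseudorandom blocks, provided $S\ge C(b+\log n)$.

\emph{Concentration.} Fix $K,\theta,\theta',s$. Let $\nu$ be the average of the noisy laws of \eqref{eq:gen} given $j$, taken over the $2^b$ possible strings and the two parameters. Each of these laws has a density at most $2^{b+1}$ with respect to $\nu$. Round the densities down to multiples of $1/n$, and let $\tilde B$ be the resulting value of the middle formula in \eqref{eq:bayes}. Then $|\tilde B-B_s|\le1/n$. At a fixed output $y$, the integrand of $\tilde B$ is a function of two running sums over $j$, each of $O(b+\log n)$ bits.

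Let $r=\lceil\log|\cK|+d^2\rceil$. The power $(\tilde B-\bar B)^{2r}$ is an average, over $(y_1,\dots,y_{2r})\sim\nu^{\otimes2r}$, of functions bounded by $2^{2r(b+1)}$. Each is computable in one pass with $O(r(b+\log n))$ bits of memory. With $S=Cr(b+\log n)$, its expectations under pseudorandom and independent blocks differ by at most $n^{-r}$. Under independent blocks, the bounded differences inequality bounds this expectation by $(Cr/n)^r$. Since $r\le2\sqrt n$, Markov's inequality gives
$$\Pr\big(|\tilde B-\bar B|>n^{-1/8}\big)\le(Cr\,n^{-3/4})^r\le e^{-r}.$$

The union bound in Theorem \ref{th:flat} has at most $|\cK|(3n)^{2k+1}\le|\cK|e^{d^2/2}$ cases. Some seed is therefore good for all of them and also satisfies Lemma \ref{lem:basic}(a). We hard-wire that seed. The rest of the proof of Theorem \ref{th:flat} is unchanged, and the later results use only its conclusion.
\end{proof}

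\section{Further remarks on scope}

\begin{itemize}
\item The list $\cK$ is fixed before the generator is built. A noise that stores all the $A_j$ could recognize the cluster of a sample and undo the features, and our theorems exclude only such tailoring. The choice of a noise within the list may depend on everything, including the data.
\item If $F$ is a fixed measurable map, such as a pretrained decoder, then applying $F$ and then $K$ is again a noise. The plateau and gradient bounds therefore hold for $F\circ g_\theta$, whose samples need not look Gaussian.
\item The separation concerns objectives, each with its ideal discriminator, which is the setting of \citet{ab}. It is a worst case statement. It does not say that a Wasserstein critic of small capacity, trained on few samples, would solve our example.
\item Section 2 concerns exact expected gradients. Theorem \ref{th:query} adds independent errors, which may be exponentially small. It does not cover algorithms that inspect the discriminator at individual samples. Nor do we treat updates that train the discriminator on noisy samples and evaluate it on clean ones, as drifting models do.
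\item The unbounded costs are treated for the generator \eqref{eq:gen} by Corollary \ref{co:all}. For arbitrary generators, Theorem \ref{th:query} covers them in a guarded form such as $-\log(D+\zeta)$, with $\tau$ replaced by $\zeta\tau$. The guard $\zeta$ may be as small as $e^{-cd}$, for a small enough $c$ depending on $k/d$.
\end{itemize}

\end{document}
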